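# The Four Regimes of QoS Regret in Multiplayer Bandits with Many Near-Optimal Action Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents plays a bandit game in which agent $n$ needs an average reward of $\lambda_n$, its quality of service (QoS). To avoid searching all action profiles, Bistritz and Bambos search a random subset. Their guarantee depends on one property of the game: for every weighted average of the rewards, a fraction $\rho$ of the profiles is within $\Delta$ of optimal. We determine how much this property helps when $N$ is unrestricted. Let $\lambda$ lie a margin $\delta$ inside the capacity region, with $\rho,\delta\le 2^{-10}$ and $\Delta\le\delta/100$. We prove that the minimax peak of the weighted average of the expected QoS regrets is

$$\frac1{\rho\delta}\left(1+\frac{\Delta}{\delta^2}+\min\left\{\frac{\Delta^2}{\delta^4},\frac{\Delta}{\rho\delta}\right\}\right)$$

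up to a factor of $\rho^{-o(1)}\,\mathrm{polylog}(1/\delta)$. The lower bound holds even for centralized algorithms. The upper bound assumes that the agents know the parameters and relay all rewards over a graph of diameter at most $1/\delta$. At the tolerance $\Delta\approx\rho\delta$ used by Bistritz and Bambos, the optimal rate is $\rho^{-1}\delta^{-1}+\delta^{-2}$, compared with their $\rho^{-2}\delta^{-3}$. The main tool is a dimension-free theorem on approximating the capacity region by the convex hull of a random sample.

## 1 Introduction

Agents that share resources can meet demands that no single action profile meets, by taking turns. Bistritz and Bambos [1] showed how to learn such a schedule from bandit feedback. They measure performance by the QoS regret, which is the reward that an agent is still owed. Since $N$ agents with $K$ actions have $K^N$ profiles, their algorithm explores only a random subset. The resulting bound depends on the number $m^*$ of profiles that are near-optimal for the least favorable weighting of the agents.

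For one agent, the value of this assumption is clear. If a fraction $\rho$ of the arms is near-optimal, then about $1/\rho$ random arms include one of them, and one is enough. A team needs a *mixture* that serves everyone. A random subset is likely to be good for each fixed weighting, but the weighting that exposes a deficient subset depends on the subset. With many agents, there are far too many weightings for a union bound.

We find the optimal QoS regret under this assumption, up to subpolynomial factors. It depends on how the tolerance $\Delta$ compares with the margin $\delta$. If $\Delta\le\delta^2$, then a team of any size can achieve nearly the single-agent rate $1/(\rho\delta)$, on average over its members. Above this threshold there are three further regimes, and we construct a hard game for each.

The upper bound rests on a geometric fact. Every weighting can be perturbed so that its near-optimal reward vectors are almost low-dimensional. A small sample of these vectors has an average with little fluctuation, and most of that fluctuation can be cancelled by adjusting the rest of the mixture.

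### 1.1 Related Work

The closest work is [1], whose model and hypothesis we adopt. Section 3.1 compares the guarantees.

Subsampling is well understood for a single agent with many optimal arms [2, 3], where the minimax regret is $\Theta(\sqrt{T/\rho})$ for $\rho\le1/2$ [4]. In queueing, Freund, Lykouris and Weng [5] proved a transient cost of learning of $\tilde\Theta(K/\delta)$ for one queue with $K$ servers and slack $\delta$. Their bounds for networks also scale as $\tilde O(1/\delta)$, but grow with the size of the system. Our term $1/(\rho\delta)$ is the counterpart of these results. The other terms come from the need to mix many profiles. Our algorithm combines known ingredients: fresh subsets in doubling epochs [2], and max-weight or primal-dual decisions with optimistic estimates [5, 6]. What is new in its analysis is the size of the subset that suffices.

Two general tools bound this size. Hayakawa, Lyons and Oberhauser [7] showed that a point of Tukey depth $\rho$ in $\mathbb R^N$ lies in the convex hull of $O(N/\rho)$ samples with constant probability. Maurey's empirical method [8] removes the dimension, but needs $\tilde O(1/(\rho\delta^2))$ samples for accuracy $\delta$. When $\Delta\le\delta^2$, our Theorem 2 avoids both the factor $N$ and the factor $\delta^{-2}$. Its proof uses the smoothness of a norm on subspaces of small codimension, an idea from the theory of almost Fréchet differentiability [9]. We combine this idea with a branching argument on the probabilities of near-optimal sets.

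## 2 Problem Formulation

There are $N$ agents with $K$ actions each. Let $P$ be the uniform distribution on the $K^N$ action profiles. When profile $a$ is played at turn $t$, a reward vector $r(t)\in[0,1]^N$ is drawn, independently of the past, from an unknown distribution that depends on $a$ and has mean $\mu_a$. Agent $n$ observes $r_n(t)$. After each turn, agents can message their neighbors in a connected graph of diameter $d(G)$.

Let $\mathcal M$ be the convex hull of the vectors $\mu_a$, and let $\Sigma$ be the probability simplex in $\mathbb R^N$. Inequalities between vectors are coordinatewise.

**Definition 1.** The QoS vector $\lambda\in[0,1]^N$ has *margin* $\delta$ if $x\ge\lambda+\delta\mathbf 1$ for some $x\in\mathcal M$.

**Definition 2.** The QoS regret of agent $n$ is $R_n(t)=\big(\lambda_nt-\sum_{\tau\le t}r_n(\tau)\big)^+$. For weights $b\in\Sigma$, let

$$\mathcal R_b(t)=\sum_nb_n\,\mathbb E R_n(t).$$

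The guarantee in [1] bounds the time average of $\mathcal R_b$, with $b$ determined by the consensus matrix.

**Definition 3.** A game is *$(\rho,\Delta)$-abundant* if, for every $\alpha\in\Sigma$,

$$P\Big\{a:\ \alpha\cdot\mu_a\ge\max_{a'}\alpha\cdot\mu_{a'}-\Delta\Big\}\ge\rho .$$

In the notation of [1], this says that $m^*\ge\rho K^N$ at tolerance $\Delta$. Throughout, we assume

$$0<\rho,\delta\le2^{-10},\qquad 0\le\Delta\le\delta/100,\tag{1}$$

and define

$$\Psi=1+\frac\Delta{\delta^2}+\min\left\{\frac{\Delta^2}{\delta^4},\frac\Delta{\rho\delta}\right\},\qquad p=\ln\frac1\rho,\qquad \Lambda=e^{\sqrt{p\ln p}}\ln\frac1\delta .$$

We write $u\lesssim v$ if $u\le\Lambda^{C_0}v$ for a universal constant $C_0$. The hidden factor never depends on $N$, $K$, the game or the time.

## 3 Main Result

**Theorem 1.** *Assume (1).*

1. *There are $N=O(\rho^{-2}+\delta^{-2})$, $K$, $\lambda$, positive weights $b$ and a horizon $T$ with the following property. For every algorithm, even a centralized one, there is a $(\rho,\Delta)$-abundant game in which $\lambda$ has margin $\delta$ and*
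$$\frac1T\sum_{t=1}^T\mathcal R_b(t)\ge c_0\frac{\Psi}{\rho\delta},$$
*where $c_0>0$ is universal.*

2. *Let $N$, $K$ and $b$ be arbitrary, and let $d(G)\le\lceil1/\delta\rceil$. In every $(\rho,\Delta)$-abundant game in which $\lambda$ has margin $\delta$, Algorithm 1, given $\rho,\Delta,\delta,\lambda,b$, achieves*
$$\sup_t\mathcal R_b(t)\lesssim\frac{\Psi}{\rho\delta}.$$

In particular, the theorem gives the exact exponent whenever $\rho$ and $\Delta$ are powers of $\delta$. The four regimes are as follows.

| Tolerance | Fraction of near-optimal profiles | Optimal rate |
|---|---|---|
| $\Delta\le\delta^2$ | any | $1/(\rho\delta)$ |
| $\Delta\ge\delta^2$ | $\rho\ge\delta$ | $\Delta/(\rho\delta^3)$ |
| $\Delta\ge\delta^2$ | $\delta^3/\Delta\le\rho\le\delta$ | $\Delta/(\rho^2\delta^2)$ |
| $\Delta\ge\delta^2$ | $\rho\le\delta^3/\Delta$ | $\Delta^2/(\rho\delta^5)$ |

### 3.1 How far the earlier guarantee can be improved

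Let $\delta$ be the exact margin and $\rho=m^*/K^N$. With epochs of length $E$, the bound in Theorem 2 of [1] is at least $E/\delta$. It applies only if

$$\frac{33S_0\log E}{\sqrt E}+E^{-S_0\rho}<\delta,$$

where $S_0$ controls the subset size (see (38) and (49) there). This forces $\sqrt E\ge33\ln(1/\delta)/(\rho\delta)$. Hence that bound is at least $\rho^{-2}\delta^{-3}$, and its tolerance $\Delta=\log E/\sqrt E$ is $\tilde O(\rho\delta)$.

For the same games, Theorem 1 gives $\mathcal R_b(t)\lesssim\rho^{-1}\delta^{-1}+\delta^{-2}$ at every turn. At $\Delta=\rho\delta$, neither term can be removed.

### 3.2 The algorithm

The integer $m_0\lesssim\Psi/\rho$ below is supplied by Theorem 2.

**Algorithm 1: Optimistic max-weight on growing random subsets**

Let $D=\lceil1/\delta\rceil$. Agents relay all rewards, so each reward is known to everyone $D$ turns later. For epochs of length $E=1,2,4,\dots$:

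1. Set $\ell=\ln(2m_0E^2)$, $m=m_0+\lfloor10^{-5}\delta^2E/\ell\rfloor$, $\Gamma=\delta E/16$, and $Q_n=0$ for all $n$.
2. Each agent draws $m$ independent uniform actions. Together these define profiles indexed by $i=1,\dots,m$.
3. At each turn of the epoch:
   - (a) Let $v_i$ count the plays of $i$ in this epoch that are at least $D$ turns old, and let $\hat\mu_n(i)$ be the average reward of agent $n$ in those plays. Set $U_n(i)=\min\{1,\hat\mu_n(i)+\sqrt{\ell/v_i}\}$, with $U_n(i)=1$ if $v_i=0$.
   - (b) Play the first index $i$ that maximizes $\sum_nb_n\min\{1,Q_n^+/\Gamma\}\,U_n(i)$.
   - (c) Update $Q_n\leftarrow Q_n+\lambda_n+\delta/2-U_n(i)$ for all $n$.

**Remark 1.** For a larger diameter, the agents can interleave $\lceil\delta d(G)\rceil$ independent copies. The positive part is subadditive, so the bound grows by at most this factor. Algorithm 1 sends $O(N)$ numbers per link per turn, whereas [1] needs only $O(d(G))$.

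## 4 QoS Regret Analysis

This section states the steps of the analysis. The proofs are in Sections 6–11.

### 4.1 Games that require many good profiles

Our hard games share a template. There are agents $0,1,\dots,M$, with $b_0=1/2$ and $b_n=1/(2M)$ for $n\ge1$. The profiles are divided equally among finitely many *types*, and $K$ is a multiple of the number of types. Type $j$ pays agents $1,\dots,M$ a deterministic vector $z_j$.

Some types are *candidates*. Each profile of a candidate type is independently labeled *good* with probability $8\rho$. Agent 0 receives Bernoulli rewards, with mean $1/2+8\delta$ on good profiles and $1/2$ on all others, and demands $\lambda_0=1/2+7\delta$. A labeling is *typical* if at least a fraction $4\rho$ of every candidate type is good.

Finding a good profile takes about $1/(\rho\delta^2)$ turns. The next lemma gives the cost when the other agents need many different ones.

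**Lemma 1.** *Let $k\ge1/2$ and $0<\beta\le\delta$. Suppose that every distribution $\nu$ on types that puts mass at least $1/2$ on some set of at most $k$ candidate types satisfies*

$$\frac1M\sum_{n=1}^M\Big(\lambda_n-\sum_j\nu_jz_{j,n}\Big)^+\ge\beta.\tag{2}$$

*Then there are $K$ and $T$ such that every algorithm has, on some typical labeling,*

$$\frac1T\sum_{t=1}^T\mathcal R_b(t)\ge2^{-23}\frac{\beta k}{\rho\delta^2}.$$

### 4.2 The capacity region of a random subset

**Theorem 2.** *Assume (1). There is an integer $m_0$, depending only on $\rho,\Delta,\delta$, with $1/\rho\le m_0\lesssim\Psi/\rho$, such that the following holds in every $(\rho,\Delta)$-abundant game. Fix $x\in\mathcal M$ and draw $m\ge m_0$ independent profiles from $P$. There is a random point $y$ in the convex hull of their mean vectors such that, for every $n$,*

$$\mathbb E\Big(x_n-\frac\delta2-y_n\Big)^+\le\min\Big\{\frac{\delta m_0}m,\ 2e^{-\rho\delta^2m/16}\Big\}.\tag{3}$$

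The second bound in (3) is standard, and the work is in the first. Raising a smaller $\Delta$ to $\delta^2$ preserves abundance and changes $\Psi$ by a factor of at most 3. For Lemmas 2–4 and Theorem 2 we therefore assume $\Delta\ge\delta^2$. We set $\varepsilon=\delta/14$, so that $6\Delta\le\varepsilon$.

Fix $\alpha\in\Sigma$. Let $\mathcal H$ be the space of vectors on the support of $\alpha$, with inner product $\langle g,v\rangle=\sum_n\alpha_ng_nv_n$ and norm $|\cdot|$. A vector $g\in\mathcal H$ perturbs the weights multiplicatively. Define

$$V_a(g)=\langle\mathbf 1+g,\mu_a\rangle,\qquad h(g)=\max_aV_a(g),\qquad C(g)=\{a:V_a(g)\ge h(g)-3\Delta\}.$$

Let $o$ be an optimal profile for $\alpha$, and let

$$d_a=\alpha\cdot(\mu_o-\mu_a),\qquad\psi_a=\frac{\mu_a-\mu_o}{d_a+\varepsilon},\qquad f_g(a)=\langle g,\psi_a\rangle .$$

Write $\mathbb E_u$ for the average over a profile $u\sim P$. Let $\Xi$ be the set of functions $\xi$ on profiles with $\mathbb E_u|\xi(u)|\le1$ and $\max_u|\xi(u)|\le1/\rho$. We use two norms on $\mathcal H$:

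$$\|g\|_*=\frac{|g|}{\sqrt\Delta}+\max_{\xi\in\Xi}\mathbb E_u[\xi(u)f_g(u)],\qquad\|g\|=12\left(\frac{|g|^2}\Delta+\|f_g\|_{L^p(P)}^2\right)^{1/2}.$$

The first has a dual ball that is convenient for sampling, and the second is smooth. Abundance makes them equivalent.

**Lemma 2.** *For all $g$, we have $4\|g\|_*\le\|g\|\le27\|g\|_*$. If $\|g\|\le1$, then $P(C(g))\ge\rho$ and $d_a\le2\varepsilon$ for all $a\in C(g)$.*

The next lemma is the key step. It finds a large set of near-optimal profiles whose mean vectors are low-dimensional, up to two small terms.

**Lemma 3.** *There are a set $C$ with $P(C)\ge\rho$ and $d_a\le2\varepsilon$ on $C$, numbers $1\le q,\kappa\lesssim1$, and profiles $a_1,\dots,a_q\in C$ such that every $a\in C$ satisfies, in $\mathcal H$,*

$$\mu_a-\mu_o=\sum_{j=1}^qc_j(a)(\mu_{a_j}-\mu_o)+\kappa\sqrt\Delta\,w_a+\kappa\Delta\,\mathbb E_u[\xi_a(u)\psi_u],\tag{4}$$

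*where $|c_j(a)|\le1$, $|w_a|\le1$ and $\xi_a\in\Xi$.*

We build half of a mixture by averaging samples from $C$. The other half cancels the sampling error. For now it may be any point of $\mathcal M$, and later we approximate it recursively.

**Lemma 4.** *There is an integer $m_1$, depending only on $\rho,\Delta,\delta$, with $1/\rho\le m_1\lesssim\Psi/\rho$, such that the following holds for every $\alpha\in\Sigma$ and a sample of $m\ge m_1$ independent profiles. There are a deterministic $\zeta\in\mathcal M$ and functions $X,Y$ of the sample, with $X\in\mathcal M$ and $Y$ in the convex hull of the sampled mean vectors, such that*

$$\alpha\cdot\zeta\ge\max_a\alpha\cdot\mu_a-2\varepsilon,\qquad\sum_n\alpha_n\mathbb E\Big(\frac{X_n+Y_n}2-\zeta_n\Big)^2\le\frac{\varepsilon^2m_1}m.$$

## 5 Conclusions

Under (1), the fraction of near-optimal profiles does not by itself determine the QoS regret of a large team. The tolerance matters as well. Up to subpolynomial factors, the single-agent rate survives until $\Delta$ reaches $\delta^2$, and then gives way to three other regimes.

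We do not know whether $\Lambda$ can be replaced by a logarithm, or whether the same rates are achievable with the communication budget of [1]. Our bounds concern the weighted average of the regrets. The optimal rate for the worst agent is a separate question.

## 6 Proof of Lemma 1

Let $n_0=2^{-18}/(\rho\delta^2)$ and $T=\lfloor kn_0\rfloor$, and fix $t\le T$. Let $v_a$ be the number of plays of $a$ in the first $t$ turns. Expectations include the random labeling.

### 6.1 Rarely played good profiles contribute little

Fix a profile $a$ of a candidate type and condition on all other labels. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the history when $a$ is good and when it is not. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=-\tfrac12\ln(1-256\delta^2)\,\mathbb E_0v_a\le256\delta^2\,\mathbb E_0v_a .$$

For any statistic $Z\in[0,1]$, the triangle inequality in $L^2$ gives

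$$\sqrt{\mathbb E_1Z}\le\sqrt{\mathbb E_0Z}+\big\|\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_0}\big\|_2.$$

The square of the last term is at most the KL divergence. Taking $Z=\min\{v_a,n_0\}/n_0$ yields

$$\mathbb E_1\min\{v_a,n_0\}\le(2+512\delta^2n_0)\,\mathbb E_0v_a .$$

Averaging over the labels and summing over $a$, we obtain

$$\mathbb E\sum_{a\text{ good}}\min\{v_a,n_0\}\le\frac{8\rho}{1-8\rho}(2+512\delta^2n_0)\,t\le\frac t{16}.\tag{5}$$

### 6.2 Either agent 0 or the other agents fall behind

Let $\theta$ be the fraction of the first $t$ turns spent on good profiles with $v_a\ge n_0$. There are at most $t/n_0\le k$ such profiles. By (5),

$$\mathbb ER_0(t)\ge7\delta t-8\delta t\big(\mathbb E\theta+\tfrac1{16}\big).$$

If $\mathbb E\theta\le3/4$, this is at least $\delta t/2$. Otherwise, $\theta\ge1/2$ with probability at least $1/2$. On that event, (2) applies to the empirical distribution of types and gives $\frac1M\sum_{n\ge1}R_n(t)\ge\beta t$.

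In both cases the expected weighted regret is at least $\beta t/4$, so its average over $t\le T$ is at least $\beta T/8$. Regrets are at most $T$, and the probability of an atypical labeling tends to zero as $K\to\infty$. Choose $K$ so that this probability is at most $\beta/16$. Then some typical labeling has average regret at least $\beta T/16\ge\beta kn_0/32$. ∎

## 7 Proof of Lemma 2

We first show that

$$|g|\le\sqrt\Delta\quad\Longrightarrow\quad P(C(g))\ge\rho.\tag{6}$$

The negative part of $1+g_n$ is at most $g_n^2/4$. Hence replacing $\mathbf 1+g$ by $(\mathbf 1+g)^+$ increases each $V_a(g)$ by an amount in $[0,\Delta/4]$. The nonnegative weights $\alpha_n(1+g_n)^+$ have total mass in $(0,2]$. By abundance, a fraction $\rho$ of the profiles is within $2\Delta$ of optimal for these weights. All of these profiles lie in $C(g)$, which proves (6).

By definition,

$$V_a(g)-V_o(g)=-d_a+f_g(a)(d_a+\varepsilon).\tag{7}$$

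Suppose that $\|g\|_*\le1/2$. By (6), the function $\mathbf 1_{C(g)}/P(C(g))$ is in $\Xi$, so some $a\in C(g)$ has $f_g(a)\le1/2$. Applying (7) to this profile gives

$$h(g)-V_o(g)\le\varepsilon/2+3\Delta\le\varepsilon.$$

Applying (7) to any other profile now shows that $f_g\le1$ everywhere. By symmetry and homogeneity,

$$\max_a|f_g(a)|\le2\|g\|_*\quad\text{for all }g.\tag{8}$$

Thus $\|g\|\le12\sqrt5\,\|g\|_*\le27\|g\|_*$.

Conversely, every $\xi\in\Xi$ has norm at most $\rho^{-1/p}=e$ in the dual of $L^p(P)$. The Hölder and Cauchy–Schwarz inequalities give $\|g\|_*\le\sqrt{1+e^2}\,\|g\|/12\le\|g\|/4$.

Finally, let $\|g\|\le1$. Then (6) applies, and $|f_g|\le1/2$ by (8). For $a\in C(g)$, equation (7) gives $-3\Delta\le(\varepsilon-d_a)/2$. Hence $d_a\le\varepsilon+6\Delta\le2\varepsilon$. ∎

## 8 Proof of Lemma 3

### 8.1 Proof Sketch

We look for a perturbation near which $h$ barely increases along a subspace of small codimension. If the current perturbation fails this test, there are many directions in which $h$ increases by almost the same amount. Smoothness forces these directions to have disjoint sets of near-optimal profiles. We move in the direction whose set is least likely. The probability cannot fall below $\rho$, so there are few moves.

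### 8.2 States and the stopping rule

We use the standard smoothness inequality for $L^p$ with $p\ge2$ [10]. It states that for each $f$ there is a linear functional $J$ such that $\|f+f'\|_p^2\le\|f\|_p^2+J(f')+(p-1)\|f'\|_p^2$ for all $f'$. Consequently, for each $g\in\mathcal H$ there is a linear functional $J_g$ with

$$\|g+g'\|^2\le\|g\|^2+J_g(g')+p\|g'\|^2\quad\text{for all }g'.\tag{9}$$

Set

$$\eta=\frac1{10p},\qquad B=\Big\lceil e^{\sqrt{p\ln(20p)}}\Big\rceil,\qquad s=\Big\lceil\frac1\eta\ln\frac1\Delta\Big\rceil.$$

Then $1/\eta,B,s\lesssim1$.

A *state* $(z,F,r)$ consists of a point $z\in\mathcal H$, a subspace $F$ and a radius $r>0$ with $\|z\|+r\le1$. Its *active set* is

$$A(z,F,r)=\bigcup_{g\in F,\ \|g\|\le r}C(z+g).$$

By Lemma 2, every active set has probability at least $\rho$. We start from the state $(0,\mathcal H,1)$.

Given a state, let $F_1=F$. Recursively, let $g_i$ attain

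$$H_i=\max\{h(z+g)-h(z):\ g\in F_i,\ \|g\|\le r/2\},$$

and let $F_{i+1}=F_i\cap\ker J_{g_i}$. Since $|\langle g,\mu_a\rangle|\le|g|\le\|g\|$, we have $1\ge H_1\ge H_2\ge\dots\ge0$. We stop if $H_{Bs+1}\le3\Delta/\eta$.

### 8.3 Disjoint active sets

Suppose that we do not stop. Since $(1-\eta)^s\le\Delta$, there is an index $i_0\le B(s-1)+1$ with $H_{i_0+B}\ge(1-\eta)H_{i_0}$. Write $H=H_{i_0}$, so that $3\Delta<\eta H$. For each profile $a$, define

$$\beta_a=h(z)-V_a(z)+H\ge H.$$

The definition of $H$ and homogeneity imply

$$\langle g,\mu_a\rangle\le\frac{2\|g\|}r\beta_a\quad\text{for all }g\in F_{i_0}.\tag{10}$$

For $i_0\le i<i_0+B$, let profile $u_i$ attain $h(z+g_i)$. Define the $i$-th child state as

$$\big(z+g_i,\ F_{i_0}\cap\mu_{u_i}^\perp,\ \eta r/2\big).$$

This is a valid state, and its active set is contained in $A(z,F,r)$.

Let $a$ be active for this child. Then $a\in C(z+g_i+g)$ for some $g\in F_{i_0}\cap\mu_{u_i}^\perp$ with $\|g\|\le\eta r/2$. Hence

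$$V_a(z+g_i+g)\ge V_{u_i}(z+g_i+g)-3\Delta=h(z)+H_i-3\Delta .$$

Rearranging gives

$$\langle g_i,\mu_a\rangle\ge\beta_a-(H-H_i)-3\Delta-\langle g,\mu_a\rangle\underset{(a)}{\ge}(1-3\eta)\beta_a,\tag{11}$$

where (a) uses $H-H_i\le\eta H$, $3\Delta<\eta H$, $H\le\beta_a$ and (10).

Now suppose that $a$ is active for two children $i<j$. Since $J_{g_i}(g_j)=0$, inequality (9) gives $\|g_i+g_j/p\|\le\frac r2\sqrt{1+1/p}$. Therefore

$$\Big(1+\frac1p\Big)(1-3\eta)\beta_a\underset{(a)}{\le}\Big\langle g_i+\frac{g_j}p,\mu_a\Big\rangle\underset{(b)}{\le}\sqrt{1+\frac1p}\;\beta_a,$$

where (a) uses (11) and (b) uses (10). This is impossible, because

$$(1+1/p)(1-3\eta)^2\ge(1+1/p)(1-0.6/p)>1\quad\text{for }p\ge2.$$

Thus the $B$ children have disjoint active sets. We move to a child whose active set has probability at most $P(A(z,F,r))/B$.

### 8.4 Concluding the proof

There are at most $p/\ln B$ moves. Each divides the radius by $20p$, so the final state $(z,F,r)$ has $r\ge1/B$. Each adds at most $Bs+1$ to the codimension. Hence the subspace $F'=F_{Bs+1}$ of the final state has codimension at most $(p+1)(Bs+1)\lesssim1$.

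Let $C=C(z)$. By Lemma 2, $P(C)\ge\rho$ and $d_a\le2\varepsilon$ on $C$. For $a\in C$ and $g\in F'$ with $\|g\|\le r/2$, the stopping rule gives

$$\langle g,\mu_a\rangle\le h(z+g)-V_a(z)\le3\Delta/\eta+3\Delta .$$

By Lemma 2, there is $1\le\kappa_0\lesssim1$ such that $\langle g,\mu_a\rangle\le\kappa_0\Delta\|g\|_*$ for all $g\in F'$ and $a\in C$.

The norm $\|\cdot\|_*$ is the support function of the symmetric compact convex set

$$\mathcal B=\big\{w/\sqrt\Delta+\mathbb E_u[\xi(u)\psi_u]:\ |w|\le1,\ \xi\in\Xi\big\}.$$

By the Hahn–Banach theorem, for each $a\in C$ there is $v_a\in\kappa_0\Delta\mathcal B$ with $\mu_a-v_a\perp F'$. The vectors $e_a=\mu_a-\mu_o-v_a$ therefore span a space of dimension $q\lesssim1$.

Choose among them a basis $e_{a_1},\dots,e_{a_q}$ of maximal volume, known as a barycentric spanner [11]. By Cramer's rule, $e_a=\sum_jc_j(a)e_{a_j}$ with $|c_j(a)|\le1$. If the span is zero, take $q=1$ and $c_1=0$. Then

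$$\mu_a-\mu_o-\sum_jc_j(a)(\mu_{a_j}-\mu_o)=v_a-\sum_jc_j(a)v_{a_j}\in(q+1)\kappa_0\Delta\mathcal B.$$

This is (4) with $\kappa=(q+1)\kappa_0$. ∎

## 9 Proof of Lemma 4

Take $C$ from Lemma 3 and let $k=\lfloor\rho m/2\rfloor$. Except with probability $e^{-\rho m/8}\le e^{-k/4}$, the sample contains at least $k$ profiles from $C$. On the exceptional event, let $X=Y$ be the first sampled mean vector, which gives a squared error of at most 1.

Otherwise, the first $k$ sampled profiles in $C$ are conditionally independent and uniform on $C$. We work under this conditioning. Let $Y$ be the average of their mean vectors, and let $\bar\mu$ be the average of $\mu_a$ over $C$. For a function of $a\in C$, a tilde denotes its average over these $k$ profiles minus its average over $C$. By (4),

$$Y-\bar\mu=\sum_j\tilde c_j(\mu_{a_j}-\mu_o)+\kappa\sqrt\Delta\,\tilde w+\mathbb E_u[\kappa\Delta\tilde\xi(u)\psi_u].\tag{12}$$

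### 9.1 Cancelling the fluctuations

Let $\bar\xi(u)$ be the average of $|\xi_a(u)|$ over $a\in C$. Define

$$\tau(u)=\begin{cases}0&\text{if }\Delta^2/\delta^4\le\Delta/(\rho\delta),\\ \varepsilon(1+\bar\xi(u))/8&\text{otherwise.}\end{cases}$$

In both cases $\mathbb E_u\tau(u)\le\varepsilon/4$. Write $[v]_t$ for the number $v$ clipped to $[-t,t]$. Define, in $\mathbb R^N$,

$$X=\mu_o+\sum_j\Big(\frac1{4q}-[\tilde c_j]_{1/(4q)}\Big)(\mu_{a_j}-\mu_o)+\mathbb E_u\Big[\big(\tau(u)-[\kappa\Delta\tilde\xi(u)]_{\tau(u)}\big)\psi_u\Big].$$

The coefficients of the differences $\mu_a-\mu_o$ are nonnegative. They sum to at most $1/2+2\mathbb E_u\tau(u)/\varepsilon\le1$, so $X\in\mathcal M$.

Let $X_0\in\mathcal M$ be the same expression without the clipped terms, and let $\zeta=(\bar\mu+X_0)/2$. We have $\alpha\cdot(\mu_o-\bar\mu)\le2\varepsilon$ and $\alpha\cdot(\mu_o-X_0)\le\varepsilon/2+\varepsilon/4$. This proves the claim about $\zeta$.

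### 9.2 Bounding the remaining error

By (12), $X+Y-2\zeta=Z_1+Z_2+Z_3$ in $\mathcal H$, where

$$Z_1=\sum_j\big(\tilde c_j-[\tilde c_j]_{1/(4q)}\big)(\mu_{a_j}-\mu_o),\qquad Z_2=\kappa\sqrt\Delta\,\tilde w,$$

$$Z_3=\mathbb E_u\Big[\big(\kappa\Delta\tilde\xi(u)-[\kappa\Delta\tilde\xi(u)]_{\tau(u)}\big)\psi_u\Big].$$

We have $|Z_1|\le2q$. By Hoeffding's inequality, $Z_1\ne0$ with probability at most $2qe^{-k/(32q^2)}$. Independence and $|w_a|\le1$ control $Z_2$. Thus

$$\mathbb E|Z_1|^2\le8q^3e^{-k/(32q^2)},\qquad\mathbb E|Z_2|^2\le\frac{\kappa^2\Delta}k\lesssim\frac{\varepsilon^2\Psi}k.$$

If $\tau=0$, then $Z_3$ is a centered average of $k$ independent vectors of norm at most $\kappa\Delta/\varepsilon$. In this case $\Delta^2/\delta^4\le\Psi$, so

$$\mathbb E|Z_3|^2\le\frac{\kappa^2\Delta^2}{\varepsilon^2k}\lesssim\frac{\varepsilon^2\Psi}k.$$

In the other case, $\Delta/(\rho\delta)\le\Psi$. Fix $u$. For $a$ uniform on $C$, the variable $\kappa\Delta\xi_a(u)$ is within $2\kappa\Delta/\rho$ of its mean. Its variance is at most

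$$\frac{\kappa^2\Delta^2\bar\xi(u)}\rho\le\frac{4\kappa^2\Delta\tau(u)}{3\rho}.$$

Bernstein's inequality gives

$$\mathbb P\big(|\kappa\Delta\tilde\xi(u)|>\tau(u)\big)\le2\exp\Big(-\frac{k\rho\tau(u)}{4\kappa^2\Delta}\Big)\le2\exp\Big(-\frac{k\rho\varepsilon}{32\kappa^2\Delta}\Big).$$

The integrand of $Z_3$ vanishes outside this event, and its norm is always at most $2\kappa\Delta/(\rho\varepsilon)\le\kappa/(3\rho)$. By Jensen's inequality,

$$\mathbb E|Z_3|^2\le\frac{\kappa^2}{\rho^2}\exp\Big(-\frac{k\rho\varepsilon}{32\kappa^2\Delta}\Big).$$

Each exponential term above, including $e^{-k/4}$, is at most $Ae^{-k/s}$ for some $A,s\ge1$ with $s\lesssim\Psi$ and $\ln(As)\lesssim1$. Such a term is at most $\varepsilon^2/k$ whenever $k\ge2s\ln(As/\varepsilon^2)$. Hence there is a threshold $k_0\lesssim\Psi$ such that the total mean squared error is $\lesssim\varepsilon^2\Psi/k$ for all $k\ge k_0$. The lemma follows with $m_1=\lceil\Lambda^{C_1}\Psi/\rho\rceil$ for a large universal $C_1$. ∎

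## 10 Proof of Theorem 2

### 10.1 From one weighting to every agent

Consider a sample of size $m'\ge m_1$, and put $\sigma^2=\varepsilon^2m_1/m'$. Consider all triples $(X,Y,\zeta)$ in which $\zeta\in\mathcal M$ is deterministic, $X\in\mathcal M$ is a function of the sample, and $Y$ is a function of the sample that lies in its convex hull. The sample space is finite, so these triples form a compact convex set.

Write $Z=(X+Y)/2$ and $s_n=\mathbb E(Z_n-\zeta_n)^2$. The expression

$$\sum_n\alpha_n\Big(\zeta_n-x_n-\frac{\varepsilon s_n}{\sigma^2}\Big)$$

is linear in $\alpha$, and continuous and concave in the triple. By Lemma 4, for each $\alpha\in\Sigma$ some triple makes it at least $-3\varepsilon$. The minimax theorem gives a single triple with $\zeta_n-\varepsilon s_n/\sigma^2\ge x_n-3\varepsilon$ for all $n$. For this triple,

$$\mathbb E(x_n-3\varepsilon-Z_n)^+\le\mathbb E\Big(\zeta_n-Z_n-\frac{\varepsilon s_n}{\sigma^2}\Big)^+\underset{(a)}{\le}\frac{\sigma^2}{4\varepsilon},\tag{13}$$

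where (a) uses $(v-t)^+\le v^2/(4t)$ for $t>0$, and is immediate if $s_n=0$.

### 10.2 Approximating the other half

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $m_0=Jm_1$. Take $J$ disjoint blocks of size $m'=\lfloor m/J\rfloor$ from the sample, and set $X^0=x$.

Conditionally on the earlier blocks, apply (13) to block $i$ with target $X^{i-1}\in\mathcal M$. This gives $X^i$, $Y^i$ and a vector $e^i\ge0$ with

$$X^{i-1}\le\tfrac12Y^i+\tfrac12X^i+3\varepsilon\mathbf 1+e^i,\qquad\mathbb Ee^i_n\le\frac{\sigma^2}{4\varepsilon}.$$

The point $y=\sum_{i=1}^J2^{-i}Y^i+2^{-J}Y^J$ lies in the convex hull of the sample. Iterating the inequality and using $2^{-J}\le\varepsilon$ gives

$$x\le y+7\varepsilon\mathbf 1+\sum_{i=1}^J2^{1-i}e^i .$$

Since $7\varepsilon=\delta/2$ and $m'\ge m/(2J)$, the left side of (3) is at most $\sigma^2/(2\varepsilon)\le\varepsilon m_0/m$.

### 10.3 Large samples

By abundance and the minimax theorem, some distribution $P'\le P/\rho$ has mean reward vector at least $x-\Delta\mathbf 1$. Keep each sampled profile $a$ independently with probability $\rho P'(a)/P(a)$. The retained profiles are independent draws from $P'$. Except with probability $e^{-\rho m/8}$, there are at least $\rho m/2$ of them.

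Let $y$ be the average of their mean vectors, or any sampled mean vector if none is retained. Since $\Delta\le\delta/4$, Hoeffding's inequality gives

$$\mathbb P(y_n<x_n-\delta/2)\le e^{-\rho m/8}+e^{-\rho\delta^2m/16}.$$

Using whichever of the two constructions has the smaller bound proves (3). ∎

## 11 Proof of Theorem 1

For part 1 we apply Lemma 1 once for each term of $\Psi$, and take the game that corresponds to the largest term. The second and third games are needed only when $\Delta\ge\delta^2$. In each game, under a typical labeling, a uniform mixture of one good profile from each candidate type shows that $\lambda$ has margin $\delta$.

### 11.1 Lower bound: finding one good profile

Take $M=1$, $\lambda_1=0$, and a single candidate type that pays agent 1 a reward of 1. Good profiles are optimal for every $\alpha$, so typical labelings are $(\rho,0)$-abundant. The hypothesis of Lemma 1 is vacuous for $k=1/2$. Taking $\beta=\delta$ gives $\Omega(1/(\rho\delta))$.

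### 11.2 Lower bound: rotating a chore

Take $M=\lceil2/\Delta\rceil$ types, all of them candidates. Type $j$ pays 0 to agent $j$ and 1 to the other agents in $\{1,\dots,M\}$. Let $\lambda_n=1-1/M-\delta$ for $n\ge1$.

For any $\alpha$, at least half of the types $j$ have $\alpha_j\le2/M\le\Delta$. Their good profiles are $\Delta$-optimal, and have probability at least $2\rho$ under a typical labeling. Hence the game is $(\rho,\Delta)$-abundant.

Suppose that $\nu$ puts mass at least $1/2$ on a set $S$ of at most $k=1/(8\delta)$ types. The total shortfall of the agents in $S$ is at least

$$\sum_{n\in S}\Big(\nu_n-\frac1M-\delta\Big)\ge\frac12-2\delta k=\frac14 .$$

Thus (2) holds with $\beta=1/(4M)$, and Lemma 1 gives $\Omega(\Delta/(\rho\delta^3))$.

### 11.3 Lower bound: masking the candidates

This game contains magnified copies of the candidate types, called masks. Any weighting that strongly favors one candidate makes a mask optimal instead. The game therefore remains abundant, although many candidates are needed to meet the demands.

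Let $L=\lfloor1/(2\rho)\rfloor$ and $\gamma=\Delta/(32\delta)$. Identify agents $1,\dots,M$ with the points of a uniform probability space that carries $L$ unbiased, 4-wise independent signs $s_1,\dots,s_L$. Such a space exists with $M=O(L^2)$ [12]. Define

$$u_j=\frac14\Big(s_j-\frac1L\sum_{i=1}^Ls_i\Big)\in\Big[-\frac12,\frac12\Big]^M,$$

so that $\sum_ju_j=0$. There are $2L$ types. Candidate $j$ pays $\frac12\mathbf 1+\gamma u_j$. Mask $j$, which is not a candidate, pays $\frac12\mathbf 1+u_j$. Let $\lambda_n=1/2-\delta$ for $n\ge1$.

To check abundance, fix $\alpha$ and a typical labeling. Let $g_j=\sum_{n\ge1}\alpha_nu_{j,n}$ and $g^*=\max_jg_j\ge0$. The optimal value is

$$\tfrac12+\max\{g^*,\ 8\delta\alpha_0+\gamma g^*\}.$$

If the first term attains the maximum, then a whole mask type is optimal, and it has probability $1/(2L)\ge\rho$. Otherwise $g^*\le16\delta$. The nonnegative numbers $g^*-g_j$ have average $g^*$, so at least half of them are at most $32\delta$. The good profiles of these candidates are within $32\gamma\delta=\Delta$ of optimal. They have probability at least $\frac14\cdot4\rho=\rho$.

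To check (2), let

$$k=\min\Big\{\frac{\gamma L}4,\ \Big(\frac\gamma{112\delta}\Big)^2\Big\}=\Omega\Big(\min\Big\{\frac\Delta{\rho\delta},\frac{\Delta^2}{\delta^4}\Big\}\Big).$$

If $k<1/2$, Section 11.1 already gives the required bound. Otherwise, let $\nu$ put mass at least $1/2$ on a set $S$ of at most $k$ candidates. Define $c_j=\nu(\text{mask }j)+\gamma\nu(\text{candidate }j)$, and let $\bar c\le1/L$ be the average of the $c_j$.

Under $\nu$, a uniformly random agent in $\{1,\dots,M\}$ receives $1/2+Z/4$, where $Z=\sum_j(c_j-\bar c)s_j$. We have

$$\sqrt{\mathbb EZ^2}=\Big(\sum_j(c_j-\bar c)^2\Big)^{1/2}\ge\frac1{\sqrt k}\sum_{j\in S}(c_j-\bar c)\ge\frac{\gamma/2-k/L}{\sqrt k}\ge28\delta .$$

Four-wise independence gives $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality, $\mathbb E|Z|\ge\sqrt{\mathbb EZ^2/3}\ge16\delta$. Since $\mathbb EZ=0$, the average shortfall is

$$\mathbb E\Big(-\frac Z4-\delta\Big)^+\ge\frac{\mathbb E|Z|}8-\delta\ge\delta .$$

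Lemma 1 with $\beta=\delta$ gives $\Omega(k/(\rho\delta))$. This completes part 1.

### 11.4 Upper bound: one epoch

Fix an epoch of length $E$. Apply Theorem 2 to its sample, with a point $x\in\mathcal M$ such that $x\ge\lambda+\delta\mathbf 1$. This gives a mixture $y$ of the sampled profiles with $\mathbb E(\lambda_n+\delta/2-y_n)^+\le\chi$ for all $n$, where $\chi$ is the right side of (3). We claim that

$$E\chi\lesssim m_0/\delta.\tag{14}$$

We have $m\ge10^{-5}\delta^2E/\ell$. If $E\le(m_0/\delta)^{10}$, then $\ell\lesssim1$ and the first bound in (3) proves (14). For larger $E$, we have $\rho\delta^4\ge E^{-0.4}$, $\ell\le3\ln E$ and $E\ge2^{200}$. The second bound in (3) then gives $E\chi\le1$.

Generate $E$ reward vectors for each index in advance. Call agent $n$ *clean* if, for all $i\le m$ and $v\le E$, the average of its first $v$ rewards from index $i$ is within $\sqrt{\ell/v}$ of their expectation. Let $I_n$ indicate that agent $n$ is not clean. Hoeffding's inequality gives $\mathbb EI_n\le2mEe^{-2\ell}\le1/E$. We do not take a union bound over agents.

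Define $\phi(Q)=\int_0^Q\min\{1,v^+/\Gamma\}\,dv\ge0$. Its derivative is $1/\Gamma$-Lipschitz, and $Q\le\phi(Q)+\Gamma/2$. When index $i$ is played, the increase of $\sum_nb_n\phi(Q_n)$ is at most

$$\sum_nb_n\phi'(Q_n)\Big(\lambda_n+\frac\delta2-U_n(i)\Big)+\frac1{2\Gamma}\underset{(a)}{\le}\sum_nb_n\Big[\Big(\lambda_n+\frac\delta2-y_n\Big)^++I_n\Big]+\frac1{2\Gamma}.$$

In (a) we compared the maximizing index with the mixture that defines $y$, and used that $U_n$ is optimistic for clean agents. Hence, after any fixed number $\tau\le E$ of turns,

$$\sum_nb_n\mathbb E\phi(Q_n(\tau))\le E\chi+1+\frac8\delta\lesssim\frac{m_0}\delta.\tag{15}$$

At the $j$-th play of an index, at least $j-D$ of its rewards are available. Let $i_t$ be the index played at turn $t$ of the epoch, and let $\tau_i$ count the plays of $i$ in the first $\tau$ turns. For a clean agent,

$$\sum_{t\le\tau}\big(U_n(i_t)-r_n(t)\big)\le\sum_i\Big(D+\sum_{v=1}^{\tau_i}2\sqrt{\ell/v}+\sqrt{\ell\tau_i}\Big)\le mD+5\sqrt{\ell mE}\underset{(a)}{\le}\frac{\delta E}{32}+B_1\tag{16}$$

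for some $0\le B_1\lesssim m_0/\delta$ that does not depend on $E$. Inequality (a) uses the definition of $m$, the bound $D\le2/\delta$, and

$$\sup_E\Big(5\sqrt{\ell m_0E}-\frac{\delta E}{100}\Big)=O\Big(\frac{m_0}\delta\ln\frac{m_0}\delta\Big).$$

For an agent that is not clean, the left side of (16) is at most $E$.

Let $W_n=\phi(Q_n(\tau))+B_1+EI_n\ge0$. The definition of $Q_n$, together with (15) and (16), gives

$$\sum_{t\le\tau}(\lambda_n-r_n(t))\le-\frac{\delta\tau}2+\frac{\delta E}{16}+W_n,\qquad\sum_nb_n\mathbb EW_n\lesssim\frac{m_0}\delta.\tag{17}$$

### 11.5 Upper bound: summing over epochs

Fix a time $t$. The epochs of length at most $\delta t/16$ contain $t_0\le\delta t/8$ turns in total, and contribute at most $t_0$ to each agent's deficit. At most $1+\log_2(16/\delta)$ other epochs have begun by time $t$, and their full lengths sum to at most $2t$. Applying (17) to each of these epochs $e$ gives

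$$\lambda_nt-\sum_{\tau\le t}r_n(\tau)\le t_0-\frac{\delta(t-t_0)}2+\frac{\delta t}8+\sum_eW_n^e\le\sum_eW_n^e .$$

The right side is nonnegative, so it also bounds $R_n(t)$. Therefore, for every $t$,

$$\mathcal R_b(t)\lesssim\frac{m_0}\delta\lesssim\frac\Psi{\rho\delta}.\qquad∎$$
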